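\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal scalar search for sparse-group block updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact block update for the sparse-group lasso reduces to a scalar norm
equation, each evaluation of which requires an inner lasso solve. We determine
the worst-case number of evaluations up to absolute constants. The blocks may
have any size, and their Gram matrices have condition number at most
$\kappa$, where $\kappa\ge2$. The searches are deterministic and start from a
bracket with endpoint ratio two. They observe, exactly, the norm function, any
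fixed number of its derivatives and the inner optimal value. The number of
inner solves needed for relative Karush--Kuhn--Tucker (KKT) error
$\varepsilon$ is then of order
\[
\frac{\log(1/\varepsilon)}{1+\kappa^{-1/2}\log\log(1/\varepsilon)}.
\]
A safeguarded secant search attains this order without derivatives and without
knowing $\kappa$. Bisection therefore has the optimal order precisely when
$\kappa$ is at least of order $\{\log\log(1/\varepsilon)\}^2$. The lower bound
uses standardized predictors and a group size proportional to the number of
solves. Even for $\kappa=2$, it shows that no such search has order of
convergence greater than one uniformly in the group size.
\end{abstract}

\section{Introduction}

The sparse-group lasso combines a Euclidean group penalty with an $\ell_1$
penalty, so that it can remove both whole groups and single coefficients
(Simon et al., 2013). When the predictors in a group are correlated, its block
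update generally has no closed form. Yu and Jin (2026) reduce the update to an
equation $\psi(a)=\tau$, where $\psi(a)=a\|b(a)\|$ and $b(a)$ solves a lasso
problem with ridge parameter $a$. They prove that $\psi$ is continuous and
nondecreasing, and locate the root by bisection. Every step calls the inner
solver, and accuracy $\varepsilon$ takes about $\log_2(1/\varepsilon)$ steps.
We ask how far a better scalar search can reduce this count.

Earlier work suggests a large reduction. Without the $\ell_1$ penalty the
scalar equation is smooth (Puig et al., 2009; Foygel and Drton, 2010), and
Newton's method converges quadratically (Yang and Hastie, 2024). For a related
equation that prescribes the residual norm under a polyhedral penalty, Li et
al.\ (2023) prove three-step quadratic convergence of the secant method. That
result is local, however, and a lasso path can pass through exponentially many
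sign patterns (Mairal and Yu, 2012). Global analyses of Newton and secant
methods for convex equations use monotonicity of the slopes (Aravkin et al.,
2019; Dadush et al., 2023), whereas the slope of $\psi$ can jump in either
direction. On the negative side, bisection is optimal over all smooth
functions that change sign (Sikorski, 1982), but such functions need not arise
from a regression block. For the sparse-group norm equation, we know of no
published bound that improves on bisection uniformly in the group size.

We find the optimal rate for deterministic searches that start from a bracket
with endpoint ratio two and use exact scalar information. Over blocks of all
sizes with condition number at most $\kappa$, where $\kappa\ge2$, the best
relative KKT error that can be guaranteed after $N$ inner solves is
\[
\exp\bigl[-\Theta\{N(1+\kappa^{-1/2}\log N)\}\bigr],
\]
with absolute implied constants. Thus bisection can be beaten by an unbounded
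factor for every fixed $\kappa$, but the factor is only doubly logarithmic in
the accuracy. Derivatives of any fixed order give no further gain in rate.

The upper bound rests on the observation that the chord slopes of $\psi$,
measured from the root, cannot change appreciably at most of the scales that a
search visits. We prove this by following an accelerated proximal-gradient
iteration through a dyadic decomposition, in the style of the
Rademacher--Menshov argument and of Christ and Kiselev (2001). The qualitative
counterpart is the directional differentiability of projections due to Mignot
(1976) and Haraux (1977). The search itself tests each secant prediction with
an adaptive tolerance, an idea taken from Abbott (2012).

The lower bound uses the resisting-oracle method of Nemirovsky and Yudin
(1983). We need well-conditioned blocks whose norm functions agree at all
earlier trials and yet have different roots. A recursive network of springs,
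reminiscent of the plasticity models of Iwan (1967), supplies many large
changes of slope. Auxiliary unconstrained coefficients then remove every trace
of where these changes occur. We finally compress the auxiliary coefficients
by a moment-matching projection, as in model reduction (Grimme, 1997).

Throughout, $\|\cdot\|$ is the Euclidean norm, $I$ is an identity matrix, and
$S$ is coordinatewise soft thresholding at level $\lambda_1$. Logarithms are
natural. The letters $c$ and $C$ denote positive absolute constants that may
change between occurrences.

\section{Scalar searches for the norm equation}

\subsection{The block problem and the available information}

For a Gram matrix $M\succ0$, a score $z\in\mathbb R^m$ and penalty parameters
$\lambda_1,\tau>0$, the sparse-group block update minimizes
\begin{equation}\label{eq:block}
\tfrac12b^\top Mb-z^\top b+\lambda_1\|b\|_1+\tau\|b\|.
\end{equation}
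Every pair $(M,z)$ arises from some design and partial residual. For $a>0$,
the inner problem is
\begin{equation}\label{eq:inner}
b(a)=\argmin_b\bigl\{\tfrac12b^\top(M+aI)b-z^\top b+\lambda_1\|b\|_1\bigr\}.
\end{equation}
Write $-W(a)$ for its optimal value and $\psi(a)=a\|b(a)\|$. The envelope
theorem gives
\begin{equation}\label{eq:envelope}
\psi(a)^2=-2a^2W'(a).
\end{equation}
The block is active if $\|S(z)\|>\tau$. In that case $\psi(a)=\tau$ has a
unique root $a^*$, and $b(a^*)$ minimizes \eqref{eq:block} (Yu and Jin, 2026,
Theorem~1). The KKT error of a vector is the distance from zero to the
subdifferential of \eqref{eq:block} at that vector.

\begin{lemma}\label{lem:slopes}
Suppose $M\succeq\mu I$ with $\mu>0$. For $0<a<a'$,
\begin{equation}\label{eq:slopes}
\begin{gathered}
\|b(a')\|\le\|b(a)\|\le\frac{\mu+a'}{\mu+a}\|b(a')\|,\\
\frac{\mu}{\mu+a}\|b(a')\|\le\frac{\psi(a')-\psi(a)}{a'-a}\le\|b(a')\|.
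\end{gathered}
\end{equation}
For an active block, the KKT error of $b(a)$ equals $|\psi(a)-\tau|$ and is at
most $\tau|a-a^*|/a^*$.
\end{lemma}

The proof is in Supplementary Section~\ref{sup:slopes}. We assume that a
bracket $[a_0,2a_0]$ containing $a^*$ is given. Such a bracket is found by
doubling or halving a starting value, at a cost that does not depend on the
target accuracy. Let $\mathcal B_\kappa$ be the class of active blocks, of any
size $m$, with $\lambda_{\max}(M)\le\kappa\lambda_{\min}(M)$, each supplied
with such a bracket.

A \emph{scalar search of order} $r\ge0$ is a deterministic rule that knows
$\kappa$, $\tau$ and $a_0$ and chooses trials $a_1,a_2,\ldots\in(0,\infty)$ in
turn. The \emph{answer} at $a_k$ consists of $W(a_k)$, $\psi(a_k)$ and the left
and right derivatives of $\psi$ at $a_k$ up to order $r$. These exist because
$b(a)$ is nonzero and piecewise rational. Each trial may depend on all earlier
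answers and may lie outside the bracket. Bisection and the secant, Newton,
Halley and Brent methods are all scalar searches, as are their versions for
transformed equations. Define
\[
e_N^{(r)}(\kappa)=\inf_{\text{searches of order }r}\ \sup_{\mathcal B_\kappa}\
\min_{1\le k\le N}\frac{|\psi(a_k)-\tau|}{\tau}.
\]
By Lemma~\ref{lem:slopes}, this is the smallest relative KKT error that can be
guaranteed for the best of $N$ inner solutions.

\subsection{The optimal rate}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\kappa\ge2$, $N\ge1$
and $r\ge0$,
\[
\exp\Bigl\{-CN\Bigl(1+\frac{\log N}{\sqrt\kappa}\Bigr)\Bigr\}
\le e_N^{(r)}(\kappa)\le
\exp\Bigl\{-cN\Bigl(1+\frac{\log N}{\sqrt\kappa}\Bigr)\Bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor:count}
For $\kappa\ge2$, $r\ge0$ and $0<\varepsilon\le1/16$, the least $N$ with
$e_N^{(r)}(\kappa)\le\varepsilon$ lies between two positive absolute constant
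multiples of
\[
\frac{\log(1/\varepsilon)}{1+\kappa^{-1/2}\log\log(1/\varepsilon)}.
\]
\end{corollary}

Both statements are deduced from Theorems~\ref{thm:upper} and~\ref{thm:lower}
in Supplementary Section~\ref{sup:main}. The count has order
$\log(1/\varepsilon)$ when $\sqrt\kappa\ge\log\log(1/\varepsilon)$, and order
$\sqrt\kappa\log(1/\varepsilon)/\log\log(1/\varepsilon)$ otherwise. Very mild
ill-conditioning therefore suffices to make bisection optimal in order. Even
on $\mathcal B_2$, no scalar search has a uniform error bound $C\exp(-cq^N)$
with $q>1$.

\section{Upper and lower bounds for the KKT error}

\subsection{A safeguarded secant search}

The following search extrapolates from two points on the same side of the
root, so that a kink at the root does not spoil its prediction. It stops if a
trial hits the root exactly.

\begin{algo}\label{alg}
Bisect the initial bracket three times and set $j=1$. Then repeat the
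following round, in which $[l,l+\ell]$ is the bracket at the start of the
round.
\begin{enumerate}
\item Evaluate $\psi$ at $a'=l-2\ell$ and $a''=l-\ell$. Let $\hat a$ be the
point where the line through these two values reaches $\tau$.
\item Evaluate $\psi$ at those of $l+\ell/3$, $l+2\ell/3$ and
$\hat a\pm2^{-j}\ell$ that lie in $[l,l+\ell]$. Retain the shortest bracket
given by the signs of $\psi-\tau$.
\item Call the round a success if $|\hat a-a^*|\le2^{-j}\ell$, which the signs
and the old bracket decide. Replace $j$ by $j+1$ after a success, and by
$\max(j-1,1)$ after a failure.
\end{enumerate}
\end{algo}

Every round reduces the bracket length to at most $\ell/3$, and a success
reduces it to at most $2^{1-j}\ell$. The prediction is accurate when the
chords from $a'$ and $a''$ to the root have similar slopes. The next estimate
shows that this happens in most rounds, however many sign patterns the path
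visits.

\begin{proposition}\label{prop:quotients}
Let $Q$ be symmetric with $\omega^2I\preceq Q\preceq I$, where $0<\omega\le1$.
For $z,w\in\mathbb R^m$, put
\[
x(h)=\argmin_x\bigl\{\tfrac12x^\top Qx-(z+hw)^\top x+\lambda_1\|x\|_1\bigr\},
\qquad d(h)=\frac{x(h)-x(0)}h.
\]
If $K$ is a power of two and $h_1\ge\cdots\ge h_{2K}>0$, then
\[
\Bigl\{\frac1K\sum_{k=1}^K\|d(h_{2k-1})-d(h_{2k})\|^2\Bigr\}^{1/2}
\le7\omega^{-2}K^{-\omega/48}\|w\|.
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge2$ and let $K$ be a power of two. On every block in
$\mathcal B_\kappa$, the first $K$ rounds of Algorithm~\ref{alg} use at most
$6K+3$ evaluations of $\psi$ in total. Unless the root has been hit, they leave
a bracket of length at most
\[
a_0\exp\Bigl\{-\frac K{21}\Bigl(1+\frac{\log K}{48\sqrt\kappa}\Bigr)\Bigr\}.
\]
\end{theorem}

Both results are proved in Supplementary Section~\ref{sup:upper}. The square
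root of $\kappa$ comes from the accelerated iteration, which is used only in
the analysis. Algorithm~\ref{alg} does not depend on how the inner problems
are solved.

\subsection{Blocks with a prescribed local perturbation}

The lower bound begins with a matrix for which one diagonal entry of the
resolvent alternates between two values along a long sequence of supports. Put
$\Lambda=(\kappa-1)/10$, and let $e_0$ be the unit vector of coordinate $0$.

\begin{lemma}\label{lem:network}
Let $\kappa\ge2$, let $K\ge2$ be a power of two and let $\rho_0\in[2,2.1]$.
There are a symmetric matrix $Q$, indexed by $0,\ldots,2K-2$, with
$0\preceq Q\preceq\Lambda I$, and index sets $J_0,\ldots,J_K$ containing $0$,
with the following properties. For $\rho>0$, define $x^{(k)}$ and $p^{(k)}$ by
\[
(Q+\rho I)x^{(k)}+p^{(k)}=e_0,\qquad
x^{(k)}_i=0\ \ (i\notin J_k),\qquad p^{(k)}_i=0\ \ (i\in J_k).
\]
\begin{enumerate}
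\item[(i)] Every index $i\ne0$ changes membership exactly once along
$J_0,\ldots,J_K$.
\item[(ii)] For every $\rho>0$, all entries of $x^{(k)}$ and $p^{(k)}$ are
nonnegative.
\item[(iii)] There are functions $\chi$ and $g$ such that
$x_0^{(k)}=\chi(\rho)$ for even $k$ and $x_0^{(k)}=\chi(\rho)-g(\rho)$ for odd
$k$.
\item[(iv)] $g(\rho_0)\ge cK^{-C/\sqrt\kappa}$.
\end{enumerate}
\end{lemma}

For nested supports the entry $x_0^{(k)}$ would be monotone in $k$, and its
average change would be $O(1/K)$. In part (iv) the changes stay bounded away
from zero once $\kappa\ge\log^2K$.

To control where the supports change, we temporarily enlarge the class of
inner problems. A \emph{cone problem} with $d$ sign restrictions is
\[
\min_{b\in\mathcal K}\ \tfrac12\langle b,M_0b\rangle
+\tfrac12(1+a)\|b\|^2-\langle z,b\rangle,
\qquad 0\preceq M_0\preceq\tfrac12(\kappa-1)I .
\]
Here $b$ belongs to $\mathbb R^d\times\mathcal Y$ for a real Hilbert space
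$\mathcal Y$, and $M_0$ is self-adjoint. The cone $\mathcal K$ requires each of
the first $d$ coordinates to be nonnegative, or to be nonpositive, and leaves
the component in $\mathcal Y$ free. We define $b(a)$, $\psi(a)$ and $W(a)$ as
before. Then \eqref{eq:envelope} holds, as does \eqref{eq:slopes} with
$\mu=1$. We call the path \emph{piecewise analytic} if $(0,\infty)$ splits into
finitely many intervals, on each of which $b$ agrees with a function analytic
on $(0,\infty)$.

\begin{proposition}\label{prop:realize}
Let $\kappa\ge2$, let $K\ge2$ be a power of two, and let
$0<h\le(K\kappa)^{-C_0}$, where $C_0\ge2$ is a sufficiently large absolute
constant. There are a number $\eta\ge cK^{-C/\sqrt\kappa}$, a function
$W_\circ$, and analytic functions $\sigma$ and $\bar g$ on $(0,\infty)$ with
\[
\sigma(1)=0,\qquad1\le-\sigma'\le2,\qquad
\eta\le\bar g(a)\le1\quad\text{whenever }0\le\sigma(a)\le h,
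\]
such that the following holds. Let $G\in C^1(\mathbb R)$ be a piecewise
quadratic function that vanishes outside $[0,h]$, and suppose that $G''$ takes
values in $\{-1,0,1\}$ and has at most $K-2$ jumps. Then some cone problem with
$4K-4$ sign restrictions and a piecewise analytic path satisfies
$2\le\psi(1)^2\le3$ and
\begin{equation}\label{eq:realize}
W(a)=W_\circ(a)-\bar g(a)\,G\{\sigma(a)\}\qquad\text{for all }a>0.
\end{equation}
\end{proposition}

The identity \eqref{eq:realize} is exact. A change of $G$ on a short interval
thus leaves all answers elsewhere unchanged, which is essential when the
search sees exact values. The next lemma returns to ordinary blocks.

\begin{lemma}\label{lem:reduce}
Consider a cone problem with $d$ sign restrictions and a nonzero, piecewise
analytic path. Let $\mathcal A\subset(0,\infty)$ be finite and let $r\ge0$.
There is an inner problem \eqref{eq:inner} that gives the same answers of
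order $r$ at every point of $\mathcal A$. It has
$m\le2d+8(r+1)|\mathcal A|$ and $I\preceq M\preceq\kappa I$, and the diagonal
of $M$ is constant.
\end{lemma}

These three results are proved in Supplementary
Sections~\ref{sup:network}--\ref{sup:reduce}.

\subsection{A lower bound for every scalar search}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, $N\ge1$ and $r\ge0$. For every scalar search of order $r$,
there is a block in $\mathcal B_\kappa$, with $m\le C(r+1)N$ and with
predictors of equal length, on which
\[
\min_{1\le k\le N}\frac{|\psi(a_k)-\tau|}{\tau}
\ge\exp\Bigl\{-CN\Bigl(1+\frac{\log N}{\sqrt\kappa}\Bigr)\Bigr\}.
\]
\end{theorem}

The proof, in Supplementary Section~\ref{sup:adversary}, maintains an interval
around the root that contains no trial. When a new trial comes too close to
the root, a bump is added to $G$ inside this interval. The bump moves the root
by at least a fraction $c\eta$ of the length of the interval, and it changes no
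earlier answer. Each trial uses at most eight jumps of $G''$, so $K$ can be
taken of order $N$.

\section{Discussion}

For the sparse-group penalty, the worst-case saving over bisection is a factor
of order $1+\kappa^{-1/2}\log\log(1/\varepsilon)$. The constants in
Theorem~\ref{thm:upper} have not been optimized, and the theorem does not
establish a speed-up at floating-point accuracies. Conversely,
Theorem~\ref{thm:lower} is compatible with fast local convergence on any fixed
block, because the hard block depends on the search and its size grows with
$N$.

The lower bound concerns deterministic searches with scalar answers. It does
not cover randomized searches, or methods that use the Gram matrix or the
coordinates of $b(a)$. The upper bound counts exact inner solves. It uses the
coordinatewise form of soft thresholding, and we have not extended it to
fusion penalties.

\section*{References}
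\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbott, J. (2012). Quadratic interval refinement for real roots.
arXiv:1203.1227.

Aravkin, A. Y., Burke, J. V., Drusvyatskiy, D., Friedlander, M. P. and Roy, S.
(2019). Level-set methods for convex optimization. \emph{Math. Program.} 174,
359--390.

Beck, A. (2017). \emph{First-Order Methods in Optimization}. SIAM.

Christ, M. and Kiselev, A. (2001). Maximal functions associated to
filtrations. \emph{J. Funct. Anal.} 179, 409--425.

Dadush, D., Koh, Z. K., Natura, B. and V\'egh, L. A. (2023). An accelerated
Newton--Dinkelbach method and its application to two variables per inequality
systems. \emph{Math. Oper. Res.} 48, 1934--1958.

Foygel, R. and Drton, M. (2010). Exact block-wise optimization in group lasso
and sparse group lasso for linear regression. arXiv:1010.3320.

Grimme, E. J. (1997). \emph{Krylov Projection Methods for Model Reduction}.
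PhD thesis, University of Illinois at Urbana-Champaign.

Haraux, A. (1977). How to differentiate the projection on a convex set in
Hilbert space. Some applications to variational inequalities. \emph{J. Math.
Soc. Japan} 29, 615--631.

Iwan, W. D. (1967). On a class of models for the yielding behavior of
continuous and composite systems. \emph{J. Appl. Mech.} 34, 612--617.

Li, Q., Sun, D. and Yuan, Y. (2023). An efficient sieving based secant method
for sparse optimization problems with least-squares constraints.
arXiv:2308.07812.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization
path. arXiv:1205.0079.

Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles
elliptiques. \emph{J. Funct. Anal.} 22, 130--185.

Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley.

Puig, A. T., Wiesel, A. and Hero, A. O. (2009). A multidimensional
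shrinkage-thresholding operator. \emph{IEEE Workshop on Statistical Signal
Processing}, 113--116.

Sikorski, K. (1982). Bisection is optimal. \emph{Numer. Math.} 40, 111--117.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group
lasso. \emph{J. Comput. Graph. Statist.} 22, 231--245.

Yang, J. and Hastie, T. (2024). A fast and scalable pathwise-solver for group
lasso and elastic net penalized regression via block-coordinate descent.
arXiv:2405.08631.

Yu, J. and Jin, B. (2026). Norm-equation methods for structured
group-penalized regression. arXiv:2611.25668.
\par\endgroup

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bfseries Supplementary material}
\end{center}

Section~\ref{sup:basic} proves the slope bounds and derives the optimal rate
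from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Section~\ref{sup:upper}
analyses the secant search. Section~\ref{sup:lower} constructs the hard blocks
and proves the lower bound.

\section{Proofs for the slope bounds and the optimal rate}\label{sup:basic}

\subsection{Proof of Lemma~\ref{lem:slopes}}\label{sup:slopes}

We apply the monotonicity argument of Yu and Jin (2026, Section~S1.5) after
moving $\mu I$ into the ridge term. Write $b=b(a)$, $b'=b(a')$,
$\alpha=\mu+a$ and $\alpha'=\mu+a'$. The vectors $z-\alpha b$ and
$z-\alpha'b'$ are subgradients, at $b$ and $b'$, of the convex function
$\frac12u^\top(M-\mu I)u+\lambda_1\|u\|_1$. Hence
$\langle\alpha b-\alpha'b',b-b'\rangle\le0$, and Cauchy--Schwarz gives
\[
(\alpha\|b\|-\alpha'\|b'\|)(\|b\|-\|b'\|)\le0.
\]
This is the first line of \eqref{eq:slopes}. Substitution in
$a'\|b'\|-a\|b\|$ gives the second. The argument uses only convexity, so it
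also applies to cone problems. Taking one of the two points to be $a^*$ yields
$|\psi(a)-\tau|\le\|b(a^*)\|\,|a-a^*|=\tau|a-a^*|/a^*$.

For an active block, $b\ne0$ by \eqref{eq:slopes}. Put $u=b/\|b\|$ and
$q_a=z-(M+aI)b\in\lambda_1\partial\|b\|_1$. The subgradients of
\eqref{eq:block} at $b$ are the vectors $q-q_a+\{\tau-\psi(a)\}u$ with
$q\in\lambda_1\partial\|b\|_1$. Since $(q-q_a)^\top u=0$, the smallest norm is
$|\tau-\psi(a)|$.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:count}}
\label{sup:main}

The lower bound is Theorem~\ref{thm:lower}. For the upper bound, the first
trial of Algorithm~\ref{alg} has relative error at most $1/2$ by
Lemma~\ref{lem:slopes}, which covers $N\le8$. For $N\ge9$, let $K$ be the
largest power of two with $6K+3\le N$. Then $K\ge N/18$. At least one endpoint
of the final bracket is a trial, so Theorem~\ref{thm:upper} and
Lemma~\ref{lem:slopes} give the assertion.

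For the corollary, put $\phi(x)=x(1+\kappa^{-1/2}\log x)$,
$T=\log(1/\varepsilon)$ and $N_0=T/(1+\kappa^{-1/2}\log T)$. We have
$\max(1,\sqrt T/2)\le N_0\le T$, and hence $T/2\le\phi(N_0)\le T$. Since
$\phi(x)/x$ is increasing, $\phi(N)\ge TN/(2N_0)$ for $N\ge N_0$, and
$\phi(N)\le TN/N_0$ for $N\le N_0$. Theorem~\ref{thm:main} now gives both
bounds.

\section{Proofs for the secant search}\label{sup:upper}

\subsection{Proof of Proposition~\ref{prop:quotients}}

\textit{A norm on sequences.}
Write $K=2^p$. For a sequence $u=(u_1,\ldots,u_{2K})$ of vectors, put
$|u|^2=(2K)^{-1}\sum_k\|u_k\|^2$. For $0\le j\le p$, divide the indices into
$2^j$ consecutive intervals of equal length, called the intervals of level
$j$. Let $u^{(j)}$ be the orthogonal projection of $u$ on the sequences that
are constant on these intervals, and set $u^{(-1)}=0$. Define
\[
E_j(u)=|u-u^{(j)}|,\qquad[u]=\max_{-1\le j\le p}2^{j/4}E_j(u).
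\]
Then $[\,\cdot\,]$ is a norm, and it does not increase when every term is
multiplied by one matrix of norm at most one. The intervals of level $p$ are
the pairs $\{2k-1,2k\}$, so
\begin{equation}\label{eq:pairs}
\Bigl(\frac1K\sum_{k=1}^K\|u_{2k-1}-u_{2k}\|^2\Bigr)^{1/2}
=2E_p(u)\le2K^{-1/4}[u].
\end{equation}

\textit{One thresholding step.}
Let $\bar z=(I-Q)x(0)+z$, so that $x(0)=S(\bar z)$. Define
\[
(\Pi u)_k=\{S(\bar z+h_ku_k)-S(\bar z)\}/h_k .
\]
The map $\Pi$ is nonexpansive for $|\cdot|$ and fixes zero. We claim that
\begin{equation}\label{eq:nine}
[\Pi u]\le9[u].
\end{equation}
Put $y^j=\Pi u^{(j)}-\Pi u^{(j-1)}$. On an interval of level $j$, the
sequences $u^{(j)}$ and $u^{(j-1)}$ take constant values $v$ and $v'$. There,
coordinate $s$ of $y^j_k$ equals
\[
\int_{v'_s}^{v_s}\mathbf 1\{|\bar z_s+h_k\xi|>\lambda_1\}\,d\xi .
\]
For fixed $\xi$, the indicator changes at most twice as $k$ increases, because
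$h_k$ is monotone. This coordinate therefore has total variation
$V\le2|v_s-v'_s|$ on the interval.

Let $i\ge j$, and let $V_1,V_2,\ldots$ be its variations on the $2^{i-j}$
subintervals of level $i$. On subinterval $\iota$ it is within $V_\iota/2$ of
a constant. The mean square error of this approximation is at most
$2^{j-i}\sum_\iota V_\iota^2/4\le2^{j-i}V^2/4$. Summing over coordinates and
averaging over the intervals of level $j$ gives
\[
E_i(y^j)\le2^{-(i-j)/2}|u^{(j)}-u^{(j-1)}|\le2^{-(i-j)/2}E_{j-1}(u).
\]
Now $\Pi u^{(i)}=\sum_{j=0}^iy^j$ and $|\Pi u-\Pi u^{(i)}|\le E_i(u)$. Hence
\[
E_i(\Pi u)\le E_i(u)+\sum_{j=0}^i2^{-(i-j)/2}E_{j-1}(u)
\le2^{-i/4}[u]\Bigl(1+\frac{2^{1/4}}{1-2^{-1/4}}\Bigr).
\]
The last factor is below $9$. Also $E_{-1}(\Pi u)\le E_{-1}(u)$, and
\eqref{eq:nine} follows.

\textit{The accelerated iteration.}
For fixed $h$, let $F$ be the objective that defines $x(h)$. Starting from
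$x^{-1}=x^0=x(0)$, set
\[
x^{j+1}=S\bigl[(I-Q)\{x^j+\gamma(x^j-x^{j-1})\}+z+hw\bigr],
\qquad\gamma=\frac{1-\omega}{1+\omega}.
\]
This is the accelerated proximal-gradient method for a smooth part that is
$1$-smooth and $\omega^2$-strongly convex. By Beck (2017, Theorem~10.42),
\[
F(x^D)-\min F\le(1-\omega)^D
\bigl\{F(x^0)-\min F+\tfrac12\omega^2\|x^0-x(h)\|^2\bigr\}.
\]
Since $-hw\in\partial F(x^0)$, strong convexity gives
$F(x^0)-\min F\le h^2\|w\|^2/(2\omega^2)$. It also gives
$\frac12\omega^2\|x-x(h)\|^2\le F(x)-\min F$ for every $x$. Therefore
$d^D(h)=\{x^D-x(0)\}/h$ satisfies
\begin{equation}\label{eq:apg}
\|d^D(h)-d(h)\|\le\sqrt2\,\omega^{-2}e^{-\omega D/2}\|w\|.
\end{equation}

The sequences $d^j=\{d^j(h_k)\}_k$ obey $d^{-1}=d^0=0$ and
\[
d^{j+1}=\Pi\bigl((I-Q)\{(1+\gamma)d^j-\gamma d^{j-1}\}+w\bigr).
\]
By \eqref{eq:nine}, $[d^{j+1}]\le9(2[d^j]+[d^{j-1}]+\|w\|)$, so induction
gives $[d^D]\le20^D\|w\|$. By \eqref{eq:pairs} and \eqref{eq:apg}, the left
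side in the proposition is at most
\[
\bigl(3\omega^{-2}e^{-\omega D/2}+2\cdot20^DK^{-1/4}\bigr)\|w\|.
\]
Take $D=\lfloor(\log K)/24\rfloor$. Since $20<e^3$, the two terms are at most
$5\omega^{-2}K^{-\omega/48}$ and $2K^{-1/8}$. This proves the proposition.

\subsection{Proof of Theorem~\ref{thm:upper}}

Assume that no trial hits the root. Let $\ell_k$ be the bracket length at the
start of round $k$, so that $\ell_k\le3^{1-k}a_0/8$. In particular, all trials
are positive. Put
\[
\Gamma=\frac{\log K}{48\sqrt\kappa}.
\]
If $\Gamma<20$, the bound $\ell_{K+1}\le3^{-K}a_0$ suffices. We therefore
assume $\Gamma\ge20$.

\textit{Normalization.}
Multiplying $(M,a)$ by a positive constant leaves $\psi$ unchanged, and
multiplying $(z,\lambda_1,\tau)$ by a positive constant rescales it. The
algorithm commutes with both operations. We may thus assume
$\kappa^{-1}I\preceq M\preceq I$ and $(1+a^*)\|b(a^*)\|=1$. Set
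\[
A=I-M,\qquad t=\frac1{1+a},\qquad v=(1+a)b(a),
\]
and mark values at $a^*$ by a star. Then $v$ solves the lasso problem with
matrix $I-tA$ and score $z$. Moreover, $\psi(a)=(1-t)\|v\|$ and $\|v^*\|=1$.
We use Proposition~\ref{prop:quotients} with
\[
Q=I-t^*A,\qquad w=Av^*,\qquad
\omega^2=\frac{\kappa^{-1}+a^*}{1+a^*}\ge\max(\kappa^{-1},1-t^*).
\]
Here $\|w\|\le1$ and $x(0)=v^*$.

\textit{Chord slopes.}
Let $a<a^*$ and $h=t-t^*=tt^*(a^*-a)$. When the matrix is at least
$\kappa^{-1}I$, the lasso solution is a $\kappa$-Lipschitz function of the
score. The vector $v^*$ is the solution for the matrix $I-tA$ and the score
$z-hAv^*$. Likewise, $v$ is the solution for the matrix $Q$ and the score
$z+hAv$. Consequently,
\[
\|v-v^*\|\le\kappa h,\qquad\|v-x(h)\|\le\kappa^2h^2 .
\]
Since $0\le\|v\|-v^{*\top}v\le\|v-v^*\|^2/2$, it follows that
\[
\Bigl|\frac{\|v\|-1}h-v^{*\top}d(h)\Bigr|\le\tfrac32\kappa^2h .
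\]
The chord slope $s(a)=\{\tau-\psi(a)\}/(a^*-a)$ equals $tt^*\tilde s(a)$,
where $\tilde s(a)=1-(1-t)(\|v\|-1)/h$. Hence
\begin{equation}\label{eq:chord}
|\tilde s(a)-1+(1-t^*)v^{*\top}d(h)|\le2\kappa^2h,\qquad
\tilde s(a)\ge\frac{\kappa^{-1}(1+a)}{\kappa^{-1}+a}\ge\frac1{\kappa\omega^2}.
\end{equation}
The lower bound follows from \eqref{eq:slopes} and $\|b(a^*)\|=t^*$.

In round $k$, the distances $\delta'=a^*-a'$ and $\delta''=a^*-a''$ lie in
$[2\ell_k,3\ell_k]$ and $[\ell_k,2\ell_k]$, respectively. Since
$3\ell_{k+1}\le\ell_k$, the corresponding values of $h$ form a sequence
$h_1\ge h_2\ge\cdots\ge h_{2K}>0$. Those from round $k$ are at most
$3\ell_k/a_0\le2\cdot3^{-k}$. The ratio of the two values of $t$ is
$(1+a')/(1+a'')\in[1-3^{-k},1]$. Thus \eqref{eq:chord} gives
\begin{equation}\label{eq:Delta}
\Delta_k:=\Bigl|\frac{s(a'')}{s(a')}-1\Bigr|
\le\kappa\omega^4\|d(h_{2k-1})-d(h_{2k})\|+9\kappa^33^{-k}.
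\end{equation}

\textit{Most predictions are accurate.}
Put $u=\omega\sqrt\kappa\ge1$. By Proposition~\ref{prop:quotients}, the first
term on the right of \eqref{eq:Delta} has root mean square at most
$7u^2e^{-\Gamma u}\le7e^{-\Gamma}$. It therefore exceeds $28e^{-\Gamma}$ in at
most $K/16$ rounds. Since $K\ge e^{960\sqrt\kappa}$, the second term is at most
$9K^33^{-K/16}\le1/K\le e^{-\Gamma}$ for $k>K/16$. So
$\Delta_k\le29e^{-\Gamma}<1/4$ in all but at most $K/8$ rounds.

Fix such a round and write $s'=s(a')$ and $s''=s(a'')$. Then
$s'\delta'-s''\delta''\ge s'(\ell_k-2\ell_k\Delta_k)\ge s'\ell_k/2$, and the
secant formula gives
\[
|\hat a-a^*|=\frac{\delta'\delta''|s''-s'|}{s'\delta'-s''\delta''}
\le12\Delta_k\ell_k\le348e^{-\Gamma}\ell_k\le2^{-\Gamma}\ell_k .
\]

\textit{Counting successes.}
Let $J=\lfloor\Gamma\rfloor$, and let $U$ be the number of successes with
$j\ge J$. We have just shown that at most $K/8$ failures occur with $j\le J$.
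Each step $j\to j+1$ is taken at most once more than its reverse, so at most
$K/8+J$ successes occur with $j<J$. Each failure with $j>J$ reverses a distinct
earlier success counted in $U$. Therefore $K\le2U+K/4+J$, and $J\le K/4$ gives
$U\ge K/4$. Each of these $U$ successes multiplies the bracket length by at
most $2^{1-J}\le e^{-\Gamma/2}$. Hence
\[
\ell_{K+1}\le a_0e^{-K\Gamma/8}\le a_0e^{-K(1+\Gamma)/21}.
\]

\section{Proofs for the lower bound}\label{sup:lower}

\subsection{Proof of Lemma~\ref{lem:network}}\label{sup:network}

\textit{From a network to a matrix.}
A series--parallel network is built from single springs by joining two
networks in series, where their extensions add, or in parallel, where their
extensions agree. Number the springs $1,\ldots,d$. Let $\mathcal U$ be the
linear space of vectors $(u_0,\ldots,u_d)$ in which $u_1,\ldots,u_d$ are
compatible extensions and $u_0$ is the total extension.

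Suppose that spring $i$ has stiffness $s_i>0$. For given $u_0$, the minimum of
$\sum_{i\ge1}s_iu_i^2$ is $su_0^2$, where stiffnesses add in parallel and
their reciprocals add in series. At the minimum, each $u_i$ is a positive
multiple of $u_0$. Both facts follow by induction on the network.

Given weights $w_i>0$ with $w_0=1$, define $Q$ by
\[
x^\top Qx=\Lambda\min_{u\in\mathcal U}\sum_{i=0}^d(x_i-\sqrt{w_i}\,u_i)^2 .
\]
Then $Q$ is $\Lambda$ times an orthogonal projection, and
$(Qx)_i=\Lambda(x_i-\sqrt{w_i}\,u_i)$ at the minimizing $u$.

For a set $J\ni0$, minimize $\frac12x^\top(Q+\rho I)x-x_0$ over vectors
supported on $J$, treating $x$ and $u$ jointly. For $i\in J\setminus\{0\}$,
elimination of $x_i$ gives $x_i=\Lambda\sqrt{w_i}\,u_i/(\Lambda+\rho)$ and
leaves a spring of stiffness $w_i\Lambda\rho/(\Lambda+\rho)$. We call this
spring \emph{soft}. For $i\notin J$, the spring is \emph{hard}, with stiffness
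$w_i\Lambda$, and the residual is $p_i=\Lambda\sqrt{w_i}\,u_i$. If $s$ is the
resulting stiffness of the network, then
\begin{equation}\label{eq:x0}
x_0=\Bigl(\rho+\frac{\Lambda s}{\Lambda+s}\Bigr)^{-1},\qquad
u_0=\frac{\Lambda x_0}{\Lambda+s}>0 .
\end{equation}
This proves (ii) for every choice of $J$. It remains to find a network whose
stiffness alternates as the springs switch between soft and hard.

\textit{The recursion.}
Put $\gamma^2=1+\Lambda/\rho_0$, the ratio of hard to soft stiffness at
$\rho_0$. Then $\gamma^2\ge1+(\kappa-1)/21$.

For $K=2$, take two springs in parallel, each of weight
$\gamma^2/\{\Lambda(\gamma^2+1)\}$. In states $0,1,2$, let them be
(soft, hard), (hard, hard) and (hard, soft). States $0$ and $2$ have the same
stiffness for every $\rho$. At $\rho_0$, the even stiffness is $1$ and the odd
stiffness is $1+\epsilon$, where
$\epsilon=(\gamma^2-1)/(\gamma^2+1)\in[1/43,1]$.

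To pass from $K$ to $2K$, take two copies of the network. Put each in series
with a new spring of weight $\gamma/\Lambda$, and join the two branches in
parallel. In state $k\le K$, the copies are in states $(k,0)$ and the new
springs are (hard, soft). In state $k>K$, the copies are in states $(K,k-K)$
and the new springs are (soft, hard). By induction, the network with states
$0,\ldots,K$ has $2K-2$ springs, each of which switches exactly once. This
proves (i).

In state $k$ of the new network, one branch consists of a hard spring and a
copy whose state has the parity of $k$. The other consists of a soft spring
and a copy in an even state. For every $\rho$, the stiffness thus depends only
on the parity of $k$, and \eqref{eq:x0} gives (iii).

At $\rho_0$, the new springs have stiffness $\gamma$ when hard and $1/\gamma$
when soft. The even stiffness remains $\gamma/(\gamma+1)+1/(\gamma+1)=1$. The
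excess $\epsilon$ of the odd stiffness becomes
\[
\frac{\gamma(1+\epsilon)}{\gamma+1+\epsilon}-\frac\gamma{\gamma+1}
=\frac{\gamma^2\epsilon}{(\gamma+1+\epsilon)(\gamma+1)}
\in[\epsilon e^{-3/\gamma},\epsilon].
\]
After $\log_2K-1$ doublings, the excess is at least
$K^{-C/\sqrt\kappa}/43$. Finally, $\Lambda\ge1/10$ and $\rho_0\le2.1$, so the
derivative of $x_0$ with respect to $s$ in \eqref{eq:x0} is at most $-c$ for
$1\le s\le2$. This proves (iv).

\subsection{Proof of Proposition~\ref{prop:realize}}\label{sup:realize}

Put $\delta=1/20$, so that $\Lambda\ge2\delta$. For $a>0$, define
$\theta\in(0,1)$, $\rho$ and $\sigma$ by
\begin{equation}\label{eq:theta}
1+a=\Lambda(\theta+\theta^{-1}-2),\qquad
\rho=1+a+2\delta-\delta\theta,\qquad\sigma=\rho_0-\rho,
\end{equation}
where $\rho_0=\rho(1)\in[2,2.1]$. Take $Q$, $J_k$, $\chi$ and $g$ from
Lemma~\ref{lem:network}, and write $H=Q+\rho I$.

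\textit{Step 1: prescribing the switches when the score may depend on $\rho$.}
Fix knots $0\le t_1\le\cdots\le t_K\le h$. For real $s$, let $k(s)$ be the
number of knots not exceeding $s$. Let $F$ be the $C^1$ function that vanishes
on $(-\infty,0]$ and has $F''(s)=\mathbf 1\{k(s)\text{ is odd}\}$ away from the
knots. If index $i$ changes membership between $J_{k-1}$ and $J_k$, put
$t(i)=t_k$. Put also $t(0)=0$. For fixed $\rho$, define
\begin{equation}\label{eq:path}
x_i(s)=\int_{t(i)}^sx_i^{(k(u))}\,du,\qquad
p_i(s)=\int_{t(i)}^sp_i^{(k(u))}\,du,\qquad
\zeta=Hx(0)+p(0).
\end{equation}
Differentiation in $s$ shows that $Hx(s)+p(s)=\zeta+se_0$ for all $s$.

Let $\mathcal K_0$ be the cone in which $x_0$ is free, $x_i\ge0$ for
$i\notin J_0$, and $x_i\le0$ for $i\in J_0\setminus\{0\}$. We use parts (i) and
(ii) of Lemma~\ref{lem:network}. If $i\notin J_0$, then $x_i=0$ and $p_i\le0$
before $t(i)$, while $x_i\ge0$ and $p_i=0$ afterwards. If
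$i\in J_0\setminus\{0\}$, then $x_i\le0$ and $p_i=0$ before $t(i)$, while
$x_i=0$ and $p_i\ge0$ afterwards. Also $p_0=0$. These are the KKT conditions
showing that $x(s)$ attains
\[
V(s)=\max_{x\in\mathcal K_0}\bigl\{(\zeta+se_0)^\top x-\tfrac12x^\top Hx\bigr\}.
\]
Since $V'(s)=x_0(s)=\chi s-gF'(s)$, we have
\[
V(s)=V(0)+\tfrac12\chi s^2-gF(s),\qquad V(0)=\tfrac12\zeta^\top x(0).
\]

Now use the score $\zeta+(Q+\rho_0I)e_0=\zeta+\sigma e_0+He_0$. Translation of
$x$ by $e_0$ preserves $\mathcal K_0$. The maximizer is therefore
$x(\sigma)+e_0$, and the maximum is
\begin{equation}\label{eq:value}
Z+\tfrac12\chi\sigma^2-gF(\sigma)+\rho_0-\tfrac12\rho+\tfrac12Q_{00},
\qquad Z=V(0)+\zeta_0 .
\end{equation}
Two difficulties remain. The score $\zeta$ depends on $a$, and the term $Z$
depends on the knots. The next three steps remove both.

\textit{Step 2: analytic continuation in $\theta$.}
Regard $\rho$ as the rational function of $\theta$ given by \eqref{eq:theta}.
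For $\lambda\in[0,\Lambda]$,
\[
\frac1{\lambda+\rho}=\frac\theta{P(\theta)},\qquad
P(\theta)=\Lambda+\beta\theta+(\Lambda-\delta)\theta^2,\qquad
\beta=\lambda+2\delta-2\Lambda .
\]
Here $|\beta|\le2\Lambda-2\delta$. On the unit circle,
\[
|P(e^{\mathrm i\varphi})|
=|\beta+(2\Lambda-\delta)\cos\varphi-\mathrm i\delta\sin\varphi|
\ge\delta^2/(4\Lambda).
\]
Indeed, the imaginary part gives this bound if
$|\sin\varphi|\ge\delta/(4\Lambda)$. Otherwise
$|\cos\varphi|\ge1-\delta/(4\Lambda)$, and the real part has modulus at least
$\delta/2$. The bound persists as $\beta$ is moved to zero, and for $\beta=0$
both roots of $P$ lie outside the closed unit disc. Thus $P$ has no root in
the disc, and the bound holds throughout the disc by the minimum modulus
principle.

Let $Q_J$ be any principal submatrix of $Q$. By diagonalization, the matrices
\[
(Q_J+\rho I)^{-1}\quad\text{and}\quad
\rho(Q_J+\rho I)^{-1}=I-Q_J(Q_J+\rho I)^{-1}
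\]
are analytic in $\theta$ near the closed disc. They and their first
derivatives have norm at most $C\kappa^C$ there, and the first matrix vanishes
at $\theta=0$.

By \eqref{eq:path}, each entry of $x(0)$ or $p(0)$ is a linear combination of
entries of the vectors $x^{(k)}$ or $p^{(k)}$. The coefficients do not depend
on $\theta$, and their absolute values sum to at most $h$. Hence $\zeta$ and
$Z$ are analytic near the closed disc, with real Taylor coefficients. They and
their first derivatives are bounded there by $h(K\kappa)^C$. Moreover, $x(0)$
vanishes at $\theta=0$. Since $x_0(0)=p_0(0)=0$, we have
$\zeta_0=\{Qx(0)\}_0$, so $Z$ also vanishes at $\theta=0$.

\textit{Step 3: an integral representation.}
Let $d\nu=(2/\pi)(1-\xi^2)^{1/2}d\xi$ on $[-1,1]$, and put
$q(\xi)=2\Lambda(1-\xi)$. Define
\[
\mathcal Cf=\Lambda\int\frac{f}{q+1+a}\,d\nu
=\int\frac{\theta f(\xi)}{1-2\xi\theta+\theta^2}\,d\nu(\xi).
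\]
The Chebyshev polynomials $U_j$ of the second kind are orthonormal for $\nu$
and have generating function $(1-2\xi\theta+\theta^2)^{-1}$. Therefore
$\mathcal CU_{j-1}=\theta^j$, and in particular $\mathcal C1=\theta$.

Let $\phi=\sum_j\phi_j\theta^j$ be analytic near the closed disc, with real
coefficients. Then $f=\sum_{j\ge1}\phi_jU_{j-1}$ satisfies
$\mathcal Cf=\phi-\phi(0)$, and
\[
|f(\cos\varphi)|
=\Bigl|\frac{\phi(e^{\mathrm i\varphi})-\phi(e^{-\mathrm i\varphi})}
{e^{\mathrm i\varphi}-e^{-\mathrm i\varphi}}\Bigr|
\le\max_{|\theta|\le1}|\phi'(\theta)|.
\]
Write $\bar\zeta$ for the value of $\zeta$ at $\theta=0$. By Step 2, if $C_0$
is large enough, there are a vector function $f$ and a scalar function $f_1$
such that
\[
\sqrt{\delta/\Lambda}\;\mathcal Cf=\zeta-\bar\zeta,\qquad
\mathcal Cf_1=2\Lambda Z,\qquad\|f(\xi)\|^2+|f_1(\xi)|\le1 .
\]
Put $f_\circ=(1-\|f\|^2-f_1)^{1/2}$.

\textit{Step 4: the cone problem.}
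Use the variables $x\in\mathcal K_0$, $y\in L^2(\nu;\mathbb R^{2K-1})$ and
$y_\circ\in L^2(\nu)$. Define the quadratic form of $M_0$ and the linear term
by
\begin{gather*}
x^\top(Q+2\delta I)x-2\sqrt{\delta\Lambda}\;x^\top\!\int y\,d\nu
+\int q\,(\|y\|^2+y_\circ^2)\,d\nu,\\
\{\bar\zeta+(Q+\rho_0I)e_0\}^\top x+\int(f^\top y+f_\circ y_\circ)\,d\nu .
\end{gather*}
Neither depends on $a$. Since $\int q^{-1}d\nu=1/\Lambda$, the cross term has
modulus at most $\delta\|x\|^2+\int q\|y\|^2d\nu$. Thus $M_0\succeq0$. Its
diagonal blocks have norm at most $4\Lambda$, and its off-diagonal block has
norm $\sqrt{\delta\Lambda}\le\Lambda$. Thus
$M_0\preceq5\Lambda I=\frac12(\kappa-1)I$.

For fixed $x$, the minimizing free variables are
\[
y=\frac{f+\sqrt{\delta\Lambda}\,x}{q+1+a},\qquad
y_\circ=\frac{f_\circ}{q+1+a}.
\]
After their elimination, the objective is
\[
\tfrac12x^\top Hx-\{\zeta+(Q+\rho_0I)e_0\}^\top x
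-\frac1{2\Lambda}\mathcal C(\|f\|^2+f_\circ^2).
\]
By construction,
$\mathcal C(\|f\|^2+f_\circ^2)/(2\Lambda)=\theta/(2\Lambda)-Z$. The term $Z$ in
\eqref{eq:value} cancels, and we obtain
\begin{equation}\label{eq:onecopy}
W(a)=W_1(a)-g(\rho)F(\sigma),\qquad
W_1=\tfrac12\chi\sigma^2+\rho_0-\tfrac12\rho+\tfrac12Q_{00}
+\frac\theta{2\Lambda}.
\end{equation}
The function $W_1$ does not depend on the knots.

Differentiation of $\mathcal C1=\theta$ with respect to $a$ gives
\[
0<-\theta'=\Lambda\int(q+1+a)^{-2}d\nu\le\theta<1 .
\]
Hence $1\le\rho'=-\sigma'\le1+\delta$. In particular, $\sigma(a)$ meets each
knot at most once, and the explicit formulas for $x$, $y$ and $y_\circ$ show
that the path is piecewise analytic.

\textit{Step 5: perturbations of both signs.}
Given $G$, apply this construction twice, with
\[
F_1''=\mathbf 1\{G''=1\},\qquad
F_2''=\mathbf 1_{[0,h]}-\mathbf 1\{G''=-1\}.
\]
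Each is an indicator function with an even number of jumps, at most $K$. Use
the jumps as knots, and complete the list with copies of $h$. Then
$F_1+F_2=F_\circ+G$, where $F_\circ$ vanishes on $(-\infty,0]$ and has
$F_\circ''=\mathbf 1_{[0,h]}$. The direct sum of the two cone problems has
$4K-4$ sign restrictions. By \eqref{eq:onecopy}, it satisfies
\eqref{eq:realize} with $\bar g=g(\rho)$ and
$W_\circ=2W_1-\bar gF_\circ(\sigma)$.

Both $\chi$ and $\chi-g$ are diagonal resolvent entries of positive
semidefinite matrices. For $\rho\ge1$, they therefore lie in $[0,1]$ and have
derivatives in $[-1,0]$. Thus $g\le1$ and $|g'|\le1$. Take $\eta=g(\rho_0)/2$.
For $C_0$ large enough we have $h\le\eta$, and the bounds on $\bar g$ follow.

Finally, $\sigma(1)=0$ and $F_i(0)=F_i'(0)=0$. Equations \eqref{eq:envelope}
and \eqref{eq:onecopy} give
\[
\psi(1)^2=2\rho'(1)+2\int(q+2)^{-2}d\nu\in[2,3].
\]

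\subsection{Proof of Lemma~\ref{lem:reduce}}\label{sup:reduce}

\textit{Finite dimension.}
Let $\mathcal Y_0\subset\mathcal Y$ be spanned by the $\mathcal Y$-components
of the left and right Taylor coefficients of $b$, of orders $0,\ldots,r$, at
the points of $\mathcal A$. Its dimension is at most $2(r+1)|\mathcal A|$. Let
$P$ be the orthogonal projection on $\mathbb R^d\times\mathcal Y_0$, and let
$\tilde b(a)$ solve the problem restricted to this subspace.

Let $\Phi$ be the objective at $a$, and let $\|\cdot\|_a$ be the norm defined
by its Hessian. The vector $Pb(a)$ is feasible, and the gradient of $\Phi$ at
$b(a)$ is orthogonal to $\mathcal Y$. Therefore
\[
\tfrac12\|\tilde b-b\|_a^2\le\Phi(\tilde b)-\Phi(b)
\le\Phi(Pb)-\Phi(b)=\tfrac12\|Pb-b\|_a^2 .
\]
It follows that $\|\tilde b(a)-b(a)\|=O(|a-\bar a|^{r+1})$ near every
$\bar a\in\mathcal A$. The two problems thus give the same answers of order
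$r$ on $\mathcal A$. The remaining transformations preserve $\psi$ and $W$ for
all $a$.

\textit{Nonnegative coordinates.}
Reverse the signs of the nonpositive coordinates. In an orthonormal basis of
$\mathcal Y_0$, write each free coordinate as a difference of two nonnegative
ones. This gives a linear map $T$, with $\|T\|^2\le2$, that takes a
nonnegative orthant onto the restricted cone. On the orthant
$\|Tx\|\le\|x\|$, and each point of the cone has a preimage for which equality
holds. Put $M=I+T^*M_0T$ and $\tilde z=T^*z$. Then
$I\preceq M\preceq\kappa I$, and the problem
\[
\min_{x\ge0}\ \tfrac12x^\top(M+aI)x-\tilde z^\top x
\]
has the same optimal value and solution norm as the restricted problem.

\textit{The $\ell_1$ penalty.}
The solution satisfies $\|x\|\le\|\tilde z\|$. The vector $\tilde z-(M+aI)x$
vanishes on the support of $x$, and its other entries lie in
$[-(1+\kappa)\|\tilde z\|,0]$. Choose $\lambda_1>(1+\kappa)\|\tilde z\|$ and
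put $z=\tilde z+\lambda_1(1,\ldots,1)^\top$. For every $a$, the same $x$
satisfies the optimality condition of \eqref{eq:inner}, with the same
objective value.

\textit{Constant diagonal.}
Use two coefficient vectors $b',b''$, and put $u=(b'+b'')/\sqrt2$ and
$v=(b'-b'')/\sqrt2$. Take the quadratic form $u^\top Mu+v^\top Dv$, where $D$
is diagonal with $D_{ii}=1+\kappa-M_{ii}$. Its matrix in $(b',b'')$ has
spectrum in $[1,\kappa]$ and constant diagonal $(1+\kappa)/2$. Take the linear
term $z^\top u$ and the penalty parameter $\lambda_1/\sqrt2$. We have
$\|b'\|_1+\|b''\|_1\ge\sqrt2\|u\|_1$, with equality when $v=0$. The inner
solution is therefore $(u,v)=(x,0)$, and $\psi$ and $W$ are unchanged. The
final dimension is at most $2\{d+4(r+1)|\mathcal A|\}$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sup:adversary}

The classes $\mathcal B_\kappa$ increase with $\kappa$, and
$\log N\le\sqrt{N+1}$. It therefore suffices to treat $2\le\kappa\le N+1$. Let
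$K$ be the least power of two with $K\ge8N+2$, and take $h=(K\kappa)^{-C_0}$.
Write $\psi_G$ for the norm function that Proposition~\ref{prop:realize}
associates with $G$. Give the search the bracket $[3/4,3/2]$, and let $\tau$ be
the value of $\psi_0$ at the point where $\sigma=h/2$.

The set on which $0\le\sigma\le h$ is contained in $[1-h,1]$, and
$\psi_G=\psi_0$ outside this set. Each equation $\psi_G=\tau$ therefore has its
root in $[1-h,1]$. By \eqref{eq:slopes} and $2\le\psi_G(1)^2\le3$, the values
and chord slopes of every $\psi_G$ on $[3/4,3/2]$ lie between two positive
absolute constants.

\textit{The bump.}
For $0<\beta\le1/10$, define an odd $C^1$ function $B$ by specifying $B'$ on
$[0,\infty)$. It equals $\beta$ on $[0,1/4]$ and then decreases with slope $-1$
to $-\beta$. It stays at $-\beta$ for a length $1/4-\beta/2$, increases with
slope $1$ to zero, and remains zero. Its integral over $[0,\infty)$ vanishes.
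Thus $B$ is supported in $[-3/4,3/4]$ and equals $\beta s$ for $|s|\le1/4$.
The function $B''$ takes values in $\{-1,0,1\}$ and has eight jumps.

\textit{The induction.}
We construct functions $G_k$ and nested intervals
$I_k=[s_k-h_k,s_k+h_k]\subset[0,h]$ with the following properties.
\begin{enumerate}
\item[(a)] $G_k$ is admissible in Proposition~\ref{prop:realize}. Its second
derivative has at most $8k$ jumps and vanishes in the interior of $I_k$.
\item[(b)] The root of $\psi_{G_k}=\tau$ satisfies $\sigma=s_k$.
\item[(c)] When the search receives the answers associated with $G_k$, its
first $k$ trials satisfy $\sigma(a_j)\notin I_k$.
\end{enumerate}
Start with $G_0=0$ and $s_0=h_0=h/2$. Given stage $k<N$, put
\[
\widetilde G(s)=G_k(s)+h_k^2B\{(s-s_k)/h_k\}.
\]
This function is admissible by (a). It agrees with $G_k$ outside $I_k$. By
\eqref{eq:realize} and (c), the two functions therefore produce the same first
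$k$ trials and answers, and hence the same next trial $a_{k+1}$.

At the root $a$ of $\psi_{G_k}=\tau$, equations \eqref{eq:envelope} and
\eqref{eq:realize} give
\[
\psi_{\widetilde G}(a)^2-\tau^2=2a^2\bar g(a)\sigma'(a)\beta h_k .
\]
Let $\tilde s$ be the value of $\sigma$ at the root of
$\psi_{\widetilde G}=\tau$. The bounds on values and slopes yield
\[
c_1\eta\beta h_k\le|\tilde s-s_k|\le C_1\beta h_k,
\]
where the absolute constants $c_1$ and $C_1$ do not depend on $\beta$. Fix
$\beta=\min\{1/10,1/(8C_1)\}$ and put $h_{k+1}=c_1\eta\beta h_k/3$. The closed
intervals of radius $h_{k+1}$ centred at $s_k$ and at $\tilde s$ are disjoint.
Both lie within distance $h_k/8+h_k/24<h_k/4$ of $s_k$, where $G_k''$ and
$\widetilde G''$ vanish.

At least one of these two intervals does not contain $\sigma(a_{k+1})$. Take it
as $I_{k+1}$, and take $G_{k+1}=G_k$ or $G_{k+1}=\widetilde G$ accordingly.
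Properties (a)--(c) are preserved.

\textit{Conclusion.}
For $G_N$, all $N$ trials are at distance at least $h_N/2$ from the root. The
slope bounds and the monotonicity of $\psi_{G_N}$ give
\[
\min_{k\le N}\frac{|\psi_{G_N}(a_k)-\tau|}{\tau}\ge ch_N
=\frac{ch}2\Bigl(\frac{c_1\eta\beta}3\Bigr)^N .
\]
Here $K\le18N$, $\kappa\le N+1$ and $\eta\ge cK^{-C/\sqrt\kappa}$. The right
side is thus at least $\exp\{-CN(1+\kappa^{-1/2}\log N)\}$.

Apply Lemma~\ref{lem:reduce} to the cone problem for $G_N$, with
$\mathcal A=\{3/4,3/2,a_1,\ldots,a_N\}$. The resulting block has
$\psi(3/4)<\tau<\psi(3/2)$, so it is active and the supplied bracket is valid.
It has $m\le C(r+1)N$, condition number at most $\kappa$ and a constant
diagonal. On this block the search receives the same answers, and so it makes
the same trials with the same errors. This proves the theorem.

\end{document}
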